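# The model of closed-loop control by thermostats: local stabilization of a constant state with fewer devices than unstable modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many thermostats are needed to hold a reaction-diffusion process at an unstable constant equilibrium. The process takes place in a box or a smooth bounded domain of dimension $d\ge2$. Let $N$ be the number of unstable modes. We prove that, for all sufficiently large $N$, at most $N^{1-1/d}(\log N)^{13d}$ identical thermostats coupled by constant weights make the equilibrium locally exponentially stable. The devices can be placed in any prescribed open set, and their common radius is part of the design. Each device carries one scalar signal, and the controller has no other state.

The result also holds for Riemannian metrics that are analytic where the devices are placed. On the hemisphere the exponent $1-1/d$ cannot be lowered. In contrast, symmetric weights, and in particular independent thermostats, always require at least $N$ devices.

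*2010 MSC:* 35K58, 35Q93, 93B52, 93C20, 93D15

## 1. Introduction

We consider the following model of control by thermostats, taken from Dudziuk [6]:

$$
\begin{cases}
y_t-D\Delta y=f(y)+\sum_{j=1}^J g_j(x)\kappa_j(t)&\text{in }\Omega\times(0,\infty),\\
\partial y/\partial n=0&\text{on }\partial\Omega\times(0,\infty),
\end{cases}\tag{1.1}
$$

together with

$$
\beta\kappa_j'+\kappa_j=\sum_{k=1}^J\alpha_{jk}\,w\Big(\int_\Omega g_k\,(y-y^*)\,dx\Big),\qquad j=1,\dots,J.\tag{1.2}
$$

Here $y^*$ is the *reference state*, $w$ is the *switching function*, $\kappa_j$ are the *signals* and $\alpha_{jk}$ are the *weights*. As in the simulations of [6], the $j$-th thermostat heats and measures on the same ball, and all balls have the same radius:

$$
g_j=\mathbf 1_{B(x_j,r)}.\tag{1.3}
$$

Mathematical models of thermostats go back to Glashoff and Sprekels [7]. For their long-time behavior in the presence of hysteresis, see [9]. The paper [6] proves well-posedness and continuous dependence on the control. Its experiments then raise a different question: how many devices are needed to preserve an unstable state, and where should they be put?

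The natural guess is that the answer is the number $N$ of unstable modes. Azouani and Titi [1] stabilize the one-dimensional Chafee–Infante equation globally with a number of devices comparable to $N$, and they remark that this many are needed. One may use fewer sensors and actuators by adding a dynamic compensator. The modal designs, such as [5] and [12], then keep at least one compensator state for each unstable mode. Natarajan and Paunonen [14] reduce the order by balanced truncation, and prove stability when the reduced order is sufficiently large. We know of no earlier theorem, for localized devices of a fixed shape, in which the total number of sensors, actuators and controller states is $o(N)$.

Our main result shows that the guess is false in every dimension $d\ge2$. Let $y^*$ be a constant equilibrium and let $D$ be small. Then

$$
J\le N^{1-1/d}(\log N)^{13d}
$$

thermostats of a suitable small radius give local exponential stability. In the plane this is $\sqrt N$, up to logarithms. The exponent is optimal in the class of geometries we treat. The saving depends on a feature that is present in the model of [6] but unused in its simulations, namely that each device may respond to all the measurements. With symmetric weights we show that $J\ge N$ is necessary.

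The closest earlier results are finite-dimensional. Brasch and Pearson [3] bound the order of a compensator by the observability index. Wang [18] shows that a constant $J\times J$ gain generically assigns fewer than $J^2$ poles. It is not enough to apply these results to a truncation of (1.1), because a compensator of order $o(N)$ reproduces the neglected modes too crudely for a small-gain argument. We follow the outline of [3], first reducing to a single input and then estimating a single functional. However, we work with the full transfer function, and we cancel the approximation error instead of neglecting it.

Section 2 contains the assumptions and the known results that we use. Section 3 states the two theorems and proves the lower bounds. Section 4 constructs the stabilizing control.

## 2. Setting the problem — assumptions and tools

We write $\mathbb C_+=\{\operatorname{Re}s\ge0\}$. The symbol $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the $L^2$ norm or the operator norm. A function of $s$ is *real* if it commutes with complex conjugation.

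We make the following assumptions.

- **(I)** $d\ge2$. The set $\Omega\subset\mathbb R^d$ is either a Euclidean rectangular box, or a smooth bounded domain with a Riemannian metric that is smooth on $\overline\Omega$. The symbols $\Delta$ and $dx$ denote the Neumann Laplacian and the volume element. Balls are coordinate balls.
- **(II)** $\omega\subset\Omega$ is a nonempty open set on which the metric is real-analytic. In the Euclidean case, $\omega$ is arbitrary.
- **(III)** $y^*$ is a constant, which we normalize to $0$. The functions $f$ and $w$ are globally Lipschitz and differentiable at $0$, with $f(0)=w(0)=0$, $f'(0)>0$ and $w'(0)\ne0$.
- **(IV)** $D>0$ and $\beta>0$.

The system has a unique solution for all initial data in $L^2(\Omega)\times\mathbb R^J$; see [6].

**Definition 2.1.** A control $(x_j,r,\alpha_{jk})$ is *stabilizing* if there are $M,\gamma>0$ such that

$$
\|y(t)\|+|\kappa(t)|\le Me^{-\gamma t}\big(\|y(0)\|+|\kappa(0)|\big),\qquad t\ge0,
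$$

for all sufficiently small initial data.

After rescaling time, the signals and $w$, we may assume $f'(0)=1$. Put

$$
L=D^{-1/2},\qquad \ell=\log L,\qquad A=1+L^{-2}\Delta .
$$

Let $1=\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $A$, with orthonormal eigenfunctions $\psi_i$. Let $N$ be the number of positive eigenvalues. Let $E_\Lambda$ be the span of the $\psi_i$ with $\lambda_i\ge-\Lambda$. The constants $c,C,\delta>0$ depend only on the geometry in (I) and (II), and may change from line to line.

We use four known facts. The last two concern the equation

$$
(\partial_t^2+\Delta)U=0\tag{2.1}
$$

in subsets of $\omega\times\mathbb R$.

- **(F1)** *Weyl's law.* For $L\ge1$ and $\Lambda\ge0$, we have $N\asymp L^d$ and $\dim E_\Lambda\asymp L^d(1+\Lambda)^{d/2}$.
- **(F2)** *The spectral inequality* ([11]; [4, Theorem 1] for Neumann conditions; for a box, reflect to a torus). For each fixed ball $\mathbb B\subset\omega$ and all $L,\Lambda\ge1$,
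$$\|u\|\le e^{CL\sqrt\Lambda}\sup_{\mathbb B}|u|,\qquad u\in E_\Lambda .$$
- **(F3)** *Analyticity* [13]. A solution of (2.1) in a fixed open set extends holomorphically to a fixed polydisc around a given point of that set. It is bounded there by $C\|U\|_{L^2}$.
- **(F4)** *The Cauchy–Kovalevskaya theorem* [10, §9.4]. Let Cauchy data on a hyperplane $x_d=\mathrm{const}$ be holomorphic and bounded by $1$ in a fixed polydisc. They determine a unique analytic solution of (2.1) in a fixed neighborhood of the center, and this solution is bounded by $C$.

Finally, put $a_{jk}=w'(0)\alpha_{jk}$ and $\mathsf Ky=\sum_{j,k}a_{jk}(g_k,y)\,g_j$.

**Lemma 2.2.** *A control is stabilizing if and only if $s-A-\mathsf K/(1+\beta s)$ is injective for every $s\in\mathbb C_+$.*

**Proof.** The linearized system is

$$
y'=Ay+\sum_j g_j\kappa_j,\qquad \beta\kappa_j'+\kappa_j=\sum_k a_{jk}(g_k,y).
$$

Its generator is sectorial and has compact resolvent. The stated condition says that the generator has no eigenvalue in $\mathbb C_+$. So the condition is equivalent to exponential decay of the linearized system.

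It remains to show that the time-one map is Fréchet differentiable at $0$, with the linearized time-one map as its derivative. Take initial data of norm $\epsilon$. By Gronwall's inequality the solution is $O(\epsilon)$ for $0\le t\le1$. Since $|f(y)|\le \mathrm{Lip}(f)|y|$ and $g_j\in L^\infty$, comparison with the heat equation gives $\|y(t)\|_\infty=O(\epsilon)$ for each fixed $t>0$. The nonlinear remainders are therefore $o(\epsilon)$ for each $t>0$, and $O(\epsilon)$ uniformly in $t$. Duhamel's formula proves the differentiability. $\square$

## 3. The number of devices

**Theorem 3.1.** *Assume (I)–(IV). There is $N_0$, depending only on $\Omega$, its metric and $\omega$, with the following property. If $N\ge N_0$, then there are distinct points $x_1,\dots,x_J\in\omega$ with*

$$
J\le N^{1-1/d}(\log N)^{13d}
$$

*such that, for every sufficiently small $r>0$, some real weights $\alpha_{jk}$ make the control stabilizing.*

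The proof occupies Section 4. The next theorem shows that non-symmetric weights are essential, and that the exponent cannot be lowered under assumptions (I)–(IV).

**Theorem 3.2.** *Assume (I)–(IV), and consider any stabilizing control.*

*(a) If the matrix $(\alpha_{jk})$ is symmetric, then $J\ge N$.*

*(b) If $\Omega$ is the round hemisphere, then $J\ge cN^{1-1/d}$, whatever the weights.*

**Proof.** (a) The operator $\mathsf K$ is self-adjoint. The largest eigenvalue $\varrho(s)$ of $A+\mathsf K/(1+\beta s)$ is continuous and bounded for $s\ge0$. If $J<N$, some nonzero combination of unstable modes is orthogonal to all the $g_j$, and so $\varrho(0)>0$. Hence $\varrho(s)=s$ for some $s>0$. This contradicts Lemma 2.2.

(b) The hemisphere is the unit ball with the analytic metric $4(1+|x|^2)^{-2}|dx|^2$. The Neumann eigenvalue $j(j+d-1)$ of $-\Delta$ has multiplicity $\binom{j+d-1}{d-1}$. Take the largest $j$ with $j(j+d-1)<L^2$. Then this multiplicity is at least $cN^{1-1/d}$. If it exceeds $J$, an unstable eigenfunction of $A$ is annihilated by $\mathsf K$. This again contradicts Lemma 2.2. $\square$

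*Remark.* In Experiment 1 of [6] one has $\Omega=(-1,1)^2$, $D=0.01$, $f'(0)=1$, and diagonal weights. The unstable modes correspond to the pairs of nonnegative integers with $i^2+j^2\le40$, so $N=39$. By (a), $16$ or $36$ independent thermostats cannot stabilize this state, wherever they are placed. For diagonal weights the same proof allows different time constants $\beta_j$. This agrees with the simulations in [6], where the error vanished with $64$ devices but not with $16$ or $36$.

## 4. Construction of the control

Throughout this section $L$ is sufficiently large. In Sections 4.1–4.5 we construct a compensator of low order for ideal point devices. In Section 4.6 we realize it by thermostats.

### 4.1. Point devices and their transfer function

**Lemma 4.1.** *For every ball $\mathbb B\Subset\omega$ there are a concentric ball $\mathbb B'\subset\mathbb B$ and sets $Z_q(\mathbb B)\subset\mathbb B$ of $2q^{d-1}$ points, $q\ge1$, such that every solution of (2.1) in $\mathbb B\times(-1,1)$ satisfies*

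$$
\sup_{\mathbb B'}|U(\cdot,0)|\le C^q\max_{x\in Z_q(\mathbb B),\ 0\le i<q}|\partial_t^iU(x,0)|+C2^{-q}\|U\|_{L^2}.\tag{4.1}
$$

**Proof.** Put the center at $0$, write $x=(x',x_d)$, and assume $\|U\|_{L^2}=1$. By (F3), there is a small fixed $\rho$ such that $U$ and its first two derivatives are bounded by $C$ on the closed polydisc of radius $10\rho$. Let $\epsilon=2^{-q}\rho$ and

$$
Z_q(\mathbb B)=\{\rho/q,\,2\rho/q,\dots,\rho\}^{d-1}\times\{0,\epsilon\}.
$$

Consider the two functions $U(x',0,t)$ and $\epsilon^{-1}\big(U(x',\epsilon,t)-U(x',0,t)\big)$. Interpolate each of them at the $q$ nodes in every variable of $x'$, and by the Taylor polynomial of degree $q-1$ in $t$. By Hermite's remainder formula, the error on the polydisc of radius $\rho$ is at most $C2^{-q}$.

The Lagrange polynomials of these equidistant nodes are bounded by $C^q$ on any fixed polydisc. So the interpolants are bounded by the first term on the right of (4.1). The second of our two functions differs from $\partial_dU(x',0,t)$ by $O(\epsilon)$. Thus the Cauchy data of $U$ on $x_d=0$ are bounded by the right-hand side of (4.1), and (F4) applies. $\square$

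We now fix the geometry, independently of $L$.

- Take concentric balls $\mathbb B_0\Subset\mathbb B^+\Subset\omega$. Take $\mathbb B^+$ so small that (F4), for data on the unit polydisc, gives solutions on $\mathbb B^+\times\{|t|<c\}$.
- Choose $\zeta\in C_0^\infty(\mathbb B^+)$ equal to $1$ near $\overline{\mathbb B_0}$.
- Cover $\operatorname{supp}\nabla\zeta$ by finitely many balls $\mathbb B_a'$, $a\ge1$, given by Lemma 4.1, where $\overline{\mathbb B_a}\subset\omega\setminus\overline{\mathbb B_0}$. Put $\omega'=\bigcup_{a\ge1}\mathbb B_a$.

The actuators will form a set $Z\subset\mathbb B_0$ and the sensors a set $Z'\subset\omega'$. Each set will have at most $L^d$ points. Let $G(s)$ be the kernel of $(s-A)^{-1}$ restricted to $Z'\times Z$. It is a real meromorphic matrix function.

Write $s=1+z^2$ with $\operatorname{Re}z\ge0$. For $\operatorname{Re}z>0$,

$$
(s-A)^{-1}=z^{-1}\int_0^\infty e^{-zt}\cos\big(tL^{-1}\sqrt{-\Delta}\big)\,dt .
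$$

The sets $\mathbb B_0$ and $\omega'$ are a positive distance apart. By finite speed of propagation, only $t\ge\delta L$ contributes between small neighborhoods of them. Interior elliptic estimates in both variables then give

$$
\|G(s)\|\le \big(L(2+|s|)\big)^C\,\frac{e^{-\delta L\operatorname{Re}z}}{|z|\operatorname{Re}z}.\tag{4.2}
$$

Let $\mathcal U_\Lambda$ be the closed sector $|\arg(s+\Lambda/2)|\le2\pi/3$. It contains the half-plane $\operatorname{Re}s\ge-\Lambda/2$. The next lemma combines the classical Gramian feedback [17] with the usual state-space formulas for coprime factors [15]. What we need in addition is the bound.

**Lemma 4.2.** *Let $\ell\le\Lambda\le L$ and $\ell L\sqrt\Lambda\le q\le L^2$. Suppose that $Z\supset Z_q(\mathbb B_0)$ and $Z'\supset Z_q(\mathbb B_1)$. Then there are real holomorphic matrix functions $\mathcal D,\mathcal N,Y$ on $\mathcal U_\Lambda$, bounded by $e^{Cq\ell}$, such that*

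$$
\mathcal N=G\mathcal D,\qquad Y\binom{\mathcal D}{\mathcal N}=I,\qquad 
\det\mathcal D(s)=\prod_{\lambda_i\ge-\Lambda}\frac{s-\lambda_i}{s+4\Lambda+\lambda_i}.\tag{4.3}
$$

*The function $\mathcal D$ does not depend on $Z'$, and it tends to $I$ at infinity.*

**Proof.** In this proof $A$ acts on $E_\Lambda$. Let $\mathsf B^*$ and $\mathsf C$ be the evaluation maps on $Z$ and $Z'$. Their norms are at most $L^C$.

For $u\in E_\Lambda$, apply (4.1) to $U=\cosh(t\sqrt{-\Delta})u$. This function has norm at most $e^{CL\sqrt\Lambda}\|u\|$. By (F2) and the choice of $q$, the last term of (4.1) can be absorbed, and we get

$$
\|u\|\le e^{Cq\ell}\max_{0\le i<q}|\mathsf B^*(1-A)^iu| .
$$

The entire function $h(t)=\mathsf B^*e^{t(1-A)}u$ satisfies $|h(t)|\le L^Ce^{2\Lambda|t|}\|u\|$. By Cauchy's inequalities, $\max_{|t|\le1}|h|\ge e^{-Cq\ell}\|u\|$. The two-constants theorem in $\{|t|<2\}\setminus[0,1]$ gives the same bound, with a larger $C$, for $\max_{[0,1]}|h|$. Using the upper bound on $h'$, we get it also for the $L^2(0,1)$ norm of $h$. Consequently

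$$
\mathsf P=\int_0^\infty e^{-t(A+2\Lambda)}\mathsf B\mathsf B^*e^{-t(A+2\Lambda)}\,dt
$$

satisfies $e^{-Cq\ell}\le\mathsf P\le L^C$. The same holds for the operator $\mathsf P'$ defined with $\mathsf C^*\mathsf C$ in place of $\mathsf B\mathsf B^*$.

Put $\mathsf F=-\mathsf B^*\mathsf P^{-1}$ and $\mathsf E=\mathsf P'^{-1}\mathsf C^*$. The Lyapunov equations for $\mathsf P$ and $\mathsf P'$ give

$$
A_1:=A+\mathsf{BF}=-\mathsf P(A+4\Lambda)\mathsf P^{-1},\qquad A_2:=A-\mathsf{EC}=-\mathsf P'^{-1}(A+4\Lambda)\mathsf P' .
$$

So the resolvents of $A_1$ and $A_2$ are bounded by $e^{Cq\ell}$ on $\mathcal U_\Lambda$.

The function $H=G-\mathsf C(s-A)^{-1}\mathsf B$ is holomorphic off $(-\infty,-\Lambda]$. We claim that $\|H\|\le L^C$ on $\mathcal U_\Lambda$. For $|s|\ge2\Lambda$ this follows from (4.2), since then $\operatorname{Re}z\ge c|s|^{1/2}$. For $|s|\le3\Lambda$, (4.2) gives $\|H\|\le L^C/|\operatorname{Im}s|$. Averaging the subharmonic function $\|H\|^{1/2}$ over discs of radius $\Lambda/4$ proves the claim.

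Now set

$$
\mathcal D=I+\mathsf F(s-A_1)^{-1}\mathsf B,\qquad \mathcal N=\mathsf C(s-A_1)^{-1}\mathsf B+H\mathcal D,
$$

$$
Y=\big[\,I-\mathsf F(s-A_2)^{-1}(\mathsf B-\mathsf EH),\ \ -\mathsf F(s-A_2)^{-1}\mathsf E\,\big].
$$

With $\mathsf x=(s-A_1)^{-1}\mathsf B$ we have

$$
(s-A)\mathsf x=\mathsf B\mathcal D,\qquad (s-A_2)\mathsf x=\mathsf B\mathcal D+\mathsf E(\mathcal N-H\mathcal D).
$$

These give the first two identities in (4.3). The third is $\det\mathcal D=\det(s-A)/\det(s-A_1)$. $\square$

### 4.2. A stable characteristic function

From now on we fix

$$
\Lambda_0=\ell^4,\qquad\Lambda=\ell^{24},\qquad \mu=e^{L\ell^7},\qquad P=L^{2d},
$$

$$
q_0=\lceil L\ell^3\rceil,\qquad q_1=\lceil L\ell^5\rceil,\qquad q_2=\lceil L\ell^{13}\rceil,
$$

$$
Z=Z_{q_0}(\mathbb B_0)\cup Z_{q_2}(\mathbb B_0),\qquad Z'=\bigcup_{a\ge1}\ \bigcup_{i=0}^2Z_{q_i}(\mathbb B_a).
$$

Let $n=\#Z$ and $p=\#Z'$. Both are comparable to $L^{d-1}\ell^{13(d-1)}$. Put $T=n\ell^2$. Since $d\ge2$, we have $q_2\ell\le T$ and $\log\mu\le T$. Also $nT=o(P)$.

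Apply Lemma 4.2 with $(\Lambda,q_2)$, write $\mathcal U=\mathcal U_\Lambda$, and put

$$
V=\binom{\mathcal D}{\mu\mathcal N},\qquad \mathcal V=\det(V^*V)^{1/2}=|\det\mathcal D|\,\det(I+\mu^2G^*G)^{1/2}.
$$

Divide the second block of $Y$ by $\mu$. Then $YV=I$, and $\|V\|,\|Y\|\le e^{CT}$ on $\mathcal U$. In particular,

$$
e^{-CnT}\le\mathcal V\le e^{CnT}.\tag{4.4}
$$

Let $G_0$ consist of the $n_0=2q_0^{d-1}$ columns of $G$ that belong to $Z_{q_0}(\mathbb B_0)$. Let $\mathcal D_0,\mathcal N_0,Y_0$ be its factors, given by Lemma 4.2 with $(\Lambda_0,q_0)$.

**Lemma 4.3.** *If $|s|\le\Lambda_0/2$ and $s$ is not an eigenvalue of $A$, then*

$$
\det(I+\mu^2G^*G)^{1/2}\ge|\det\mathcal D_0|^{-1}.
$$

**Proof.** Let $u$ be a vector supported on the layer $x_d=0$ of $Z_{q_0}(\mathbb B_0)$. Such vectors form a space of dimension $n_0/2$. Put $y=(s-A)^{-1}\sum_j u_j\delta_{x_j}$. We bound $u$ by the measurement $G_0u=y|_{Z'}$.

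Let $\mathcal L_j(x')$ be the Lagrange polynomial of the node $x_j$. Solve (2.1) with the Cauchy data $(\mathcal L_j(x')e^{iLzt},0)$. By uniqueness, the solution has the form $\phi_j(x)e^{iLzt}$, and $(s-A)\phi_j=0$ in $\mathbb B^+$. By (F4), $|\phi_j|+|\nabla\phi_j|\le e^{Cq_0}$ on $\operatorname{supp}\zeta$. Since $u_j=\int y\,(s-A)(\zeta\phi_j)\,dx$, it follows that

$$
|u|\le e^{Cq_0}\sup_{\operatorname{supp}\nabla\zeta}|y| .
$$

Now apply (4.1) with $q=q_1$ to $y(x)e^{iLzt}$ in each $\mathbb B_a$, $a\ge1$. We obtain

$$
|u|\le e^{Cq_1\ell}|G_0u|+2^{-q_1}e^{Cq_0}\sup_{\omega'}|y| .
$$

To bound the last term, note that $\mathcal D_0^{-1}u=Y_0\binom{u}{G_0u}$. Adding an arbitrary point of $\omega'$ to $Z'$ and using the bound on $\mathcal N_0$, we get

$$
\sup_{\omega'}|y|\le e^{Cq_0\ell}\big(|u|+|G_0u|\big).
$$

Since $q_0\ell=o(q_1)$, the term with $|u|$ is absorbed. Hence $G_0$ has at least $n_0/2$ singular values not smaller than $\sigma=e^{-CL\ell^6}$.

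The function $t\mapsto(1+\mu^2t^2)/(1+t^2)$ is increasing for $t\ge0$, and $GG^*\ge G_0G_0^*$. Therefore

$$
\det(I+\mu^2G^*G)\ \ge\ \Big(\frac{\mu^2\sigma^2}{2}\Big)^{n_0/2}\det(I+G_0^*G_0)\ \ge\ \Big(\frac{\mu^2\sigma^2}{2}\Big)^{n_0/2}\frac{\|Y_0\|^{-2n_0}}{|\det\mathcal D_0|^{2}} .
$$

The claim follows because $\|Y_0\|\le e^{CL\ell^4}$ and $\mu=e^{L\ell^7}$. $\square$

We next choose the characteristic function that the closed loop should have. Each unstable mode is given a proportional controller whose lags are stable modes of the process itself.

**Lemma 4.4.** *There is a real rational function $\Phi$ such that $F_*=\Phi\det\mathcal D$ is holomorphic on $\mathcal U$ and*

*(a) $|\Phi(s)-1|\le e^{-\ell^2}$ for $|s|\ge\Lambda_0/2$;*

*(b) $|F_*|\le2\mathcal V$ on $\mathcal U$;*

*(c) $|F_*(s)|\ge e^{-L^{d+1}}$ for $s\in\mathbb C_+$ with $|s|\le\Lambda$.*

**Proof.** Let $\nu=\lceil\ell^2\rceil$. To each index $i$ with $\lambda_i\ge-1$, assign a set $I_i$ of $\nu$ indices whose eigenvalues lie in $[-\Lambda_0/40,-15\nu]$. By (F1), these sets can be chosen pairwise disjoint. Put

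$$
\pi_i(s)=\prod_{j\in I_i}\frac{-\lambda_j}{s-\lambda_j},\qquad \Phi(s)=\prod_{\lambda_i\ge-1}\Big(1+\frac{3\pi_i(s)}{s-\lambda_i}\Big).
$$

The poles of $\Phi$ are cancelled by the zeros of $\det\mathcal D$, and also by those of $\det\mathcal D_0$.

(a) If $|s|\ge\Lambda_0/2$, then $|\pi_i|\le19^{-\nu}$. There are at most $CL^d$ factors in $\Phi$.

(b) Outside the disc $|s|\le\Lambda_0/2$ this follows from (a). In that disc $|\det\mathcal D_0|\le1$, so the maximum principle gives $|\Phi\det\mathcal D_0|\le2$. Now apply Lemma 4.3 and continuity.

(c) On $\mathbb C_+$ we have $|\pi_i|\le1$. If also $|s|\le5$, then $|\pi_i-1|\le1/3$, and so $\operatorname{Re}(s-\lambda_i+3\pi_i)\ge1$. If $|s|\ge5$, then clearly $|s-\lambda_i+3\pi_i|\ge1$. The other factors $s-\lambda_j$ in (4.3) also have modulus at least $1$. Hence $|F_*|\ge(6\Lambda)^{-\dim E_\Lambda}$, and (F1) finishes the proof. $\square$

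### 4.3. A preliminary loop

We first close a loop of gain about $\mu$, chosen so that the resulting poles are simple and well conditioned. It does not stabilize the process. Its purpose is to make a single input sufficient. The use of a random matrix to separate eigenvalues is borrowed from [2].

**Lemma 4.5.** *There are $n\times(n+p)$ matrices $\Xi,\Xi'$ with entries in $[-1,1]$ such that, for*

$$
X(s)=[I,0]+e^{-\ell^2}\big(\Xi+\theta(s)\Xi'\big),\qquad\theta(s)=\frac{\Lambda}{s+\Lambda},
$$

*the function $F=\det(XV)$ has the following properties in the disc $|s|\le\Lambda/8$.*

*(a) It has at most $P$ zeros, and $|F'|\ge e^{-CT}\mathcal V$ at each of them.*

*(b) $|F|\ge e^{-CT}\mathcal V$ at every point at distance at least $1/(5P)$ from all zeros of $F$.*

**Proof.** For any choice of the entries, $\|X\|\le2$ and $|F|\le2^n\mathcal V$ on $\mathcal U$. Choose the entries independently and uniformly.

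Fix a nonreal $s$ with $|s|\le\Lambda/4$. Write $V=U(V^*V)^{1/2}$, where $U$ is an isometry. Then

$$
|F|/\mathcal V=|\det XU|=d_1\cdots d_n,
$$

where $d_j$ is the distance from the $j$-th row of $XU$ to the span of the earlier rows. Condition on the first $j-1$ rows of $X$, and let $X_j$ be the $j$-th row.

Suppose $j<n$. Then $d_j\ge|X_jU'|$ for some matrix $U'$ with two orthonormal columns, determined by the earlier rows. By the Cauchy–Binet formula, some $2\times2$ submatrix of $U'$ has least singular value at least $1/(n+p)$. Given all the other entries, the event $d_j\le t$ confines two entries of $\Xi$ to a set of diameter $2(n+p)e^{\ell^2}t$. Its probability is thus at most $e^{C\ell^2}t^2$.

Suppose $j=n$. Then we have a single unit column, with an entry of modulus at least $(n+p)^{-1/2}$. The event $d_n\le t$ confines one number $\Xi_{ni}+\theta\,\Xi'_{ni}$ to a disc of radius $(n+p)^{1/2}e^{\ell^2}t$. Since $|\operatorname{Im}\theta|\ge|\operatorname{Im}s|/(2\Lambda)$, its probability is at most $e^{C\ell^2}t^2/|\operatorname{Im}s|$.

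A bound $\mathbb P(d\le t)\le at^2$ for all $t$ implies $\mathbb E\,d^{-3/2}\le4a^{3/4}$. Hence

$$
\mathbb E\,(\mathcal V/|F|)^{3/2}\le e^{CT}|\operatorname{Im}s|^{-3/4}.
$$

Consider the grid $\epsilon\big(\mathbb Z+i(\mathbb Z+\tfrac12)\big)\cap\{|s|\le\Lambda/4\}$. The sum of $|\operatorname{Im}s|^{-3/4}$ over it is at most $C\Lambda^2\epsilon^{-2}$. By Markov's inequality,

$$
|F|\ge\epsilon^{3/2}\,\mathcal V\quad\text{at all grid points},\tag{4.5}
$$

except with probability at most $e^{CT}\epsilon^{1/4}$. Take $\epsilon=e^{-C_1T}$ with $C_1$ large, and fix an outcome for which (4.5) holds.

We now pass from the grid to the disc. The identity

$$
V(s')=\big(I+(V(s')-V(s))Y(s)\big)V(s)
$$

gives $\mathcal V(s')\le(1+e^{CT}|s-s'|)^n\,\mathcal V(s)$ for $|s|,|s'|\le\Lambda/4$. So there is $\rho=e^{-C_0T}\le1/(5P)$, with $C_0$ independent of $C_1$, such that $\tfrac12\mathcal V(s)\le\mathcal V\le2\mathcal V(s)$ on the disc of radius $\rho$ about any $s$ with $|s|\le\Lambda/8$. On that disc $|F|\le2^{n+1}\mathcal V(s)$. Let $s'$ be a grid point with $|s-s'|\le\epsilon$.

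If $F(s)=0$, then Taylor's formula and (4.5) give

$$
\tfrac12\epsilon^{3/2}\mathcal V(s)\le\epsilon|F'(s)|+2^{n+3}\rho^{-2}\epsilon^2\mathcal V(s).
$$

For large $C_1$ this is the bound in (a). If $F$ has no zero in the disc, then $\log(2^{n+1}\mathcal V(s)/|F|)$ is harmonic and nonnegative there. It is at most $CT$ at $s'$, so Harnack's inequality gives (b).

Finally, by (4.4), (4.5) and Jensen's formula, there are at most $CnT\le P$ zeros in $|s|\le\Lambda/8$. $\square$

Put $M=XV$. At each zero $s_i$ of $F$ in $|s|\le\Lambda/8$, choose a unit row vector $\xi_i$ with $\xi_iM(s_i)=0$. Choose $b\in[-1,1]^n$ such that $|\xi_ib|\ge1/(2P\sqrt n)$ for all $i$. A uniformly random $b$ has this property with probability at least $1/2$.

The response of the preliminary loop to the single input $b$ is

$$
v=VM^{-1}b=U(XU)^{-1}b,\qquad\text{and}\qquad |v|\le2^n\sqrt n\;\mathcal V/|F| .\tag{4.6}
$$

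Let $R=\ell^8$. For $s\in\mathcal U$ with $\operatorname{Re}z\ge R$, estimate (4.2) gives $\mu\|G\|\le e^{-L}$. At such points $X\binom{I}{\mu G}=I+O(Pe^{-\ell^2})$. Together with Lemma 4.4(a), this yields

$$
F\ne0,\qquad|F_*/F-1|\le e^{-\ell^2/2},\qquad|v|\le P\qquad(s\in\mathcal U,\ \operatorname{Re}z\ge R).\tag{4.7}
$$

### 4.4. Reduction to finitely many poles

We need a bounded holomorphic cutoff function. Put

$$
\chi(\tau)=\exp\Big(-P\exp\big(-Pe^{-\tau/\log P}\big)\Big).
$$

On the strip $|\operatorname{Im}\tau|\le1$ it satisfies

$$
|\chi|\le e,\qquad|1-\chi|\le e^{-P/2}\ \text{ if }\operatorname{Re}\tau\le0,\qquad|\chi|\le e^{-P/2}\ \text{ if }\operatorname{Re}\tau\ge2\log^2P.\tag{4.8}
$$

To see this, let $\xi=Pe^{-\tau/\log P}$, so that $|\arg\xi|\le1/\log P$. If $|\operatorname{Im}\xi|\le\pi/2$, then $\operatorname{Re}e^{-\xi}\ge0$. Otherwise $\operatorname{Re}\xi\ge\log P$. This proves the first bound. In the other two cases we have $\operatorname{Re}\xi\ge0.9P$ and $|\xi|\le1/P$, respectively, which gives the remaining bounds.

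For $1\le t\le2$, define

$$
\mathcal R_t=\{1+z^2:\ |\operatorname{Re}z|<tR,\ |\operatorname{Im}z|<t\ell^{11}\}.
$$

These are convex domains, each bounded by two parabolic arcs. They are dilates of one another about $s=1$, and they lie in $|s|\le\Lambda/10$. The distance between $\partial\mathcal R_t$ and $\partial\mathcal R_{t'}$ is at least $|t-t'|$.

By Lemma 4.5(a), we can choose $t_0<\dots<t_4$ in $[1,2]$, with gaps at least $1/(5P)$, such that $F$ has no zero in $\overline{\mathcal R_{t_4}}\setminus\mathcal R_{t_0}$. Put

$$
\mathcal R=\mathcal R_{t_2},\qquad\mathcal A=\overline{\mathcal R_{t_3}}\setminus\mathcal R_{t_1}.
$$

From now on, $s_i$ runs over the zeros of $F$ in $\mathcal R$. They are simple. By Lemma 4.5, Lemma 4.4(b) and (4.6),

$$
v\text{ and }F_*/F\text{ are bounded by }e^{CT}\text{ on }\mathcal A,\text{ and so are their residues at the }s_i.\tag{4.9}
$$

For $s\in\mathbb C_+$ we have $(\operatorname{Im}z)^2\le1+(\operatorname{Re}z)^2$. It follows that

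$$
|\operatorname{Im}z|\le4R\ \text{ on }\mathbb C_+\cap\overline{\mathcal R},\qquad\operatorname{Re}z\ge R\ \text{ on }\mathbb C_+\setminus\mathcal R.\tag{4.10}
$$

**Lemma 4.6.** *There is a real rational function*

$$
\Psi_0(s)=1+\sum_i\frac{c_i^0}{s-s_i},\qquad|c_i^0|\le e^{CT},
$$

*such that $\Psi_0=1+o(1)$ uniformly outside $\mathcal R$ as $L\to\infty$, and $F\Psi_0$ has no zero in $\mathbb C_+$.*

**Proof.** The function

$$
W=\chi\Big(\frac{iz}{2R}-2\Big)\,\chi\Big(-\frac{iz}{2R}-2\Big)
$$

is even in $z$, so it is a real entire function of $s$. By (4.8) we have $|W|\le e^2$ on $\overline{\mathcal R_2}$. On the same set, $|1-W|\le Ce^{-P/2}$ where $|\operatorname{Im}z|\le4R$, and $|W|\le Ce^{-P/2}$ where $|\operatorname{Im}z|\ge\ell^{11}$.

Put $\Psi=1+W\,(F_*/F-1)$. Each point of $\mathcal A$ has $\operatorname{Re}z\ge R$ or $|\operatorname{Im}z|\ge\ell^{11}$. Using (4.7) in the first case and (4.9) in the second, we get $|\Psi-1|\le Ce^{-\ell^2/2}$ on $\mathcal A$.

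Cauchy's formula on $\mathcal A$ gives $\log\Psi=\varphi_++\varphi_-$. Here $\varphi_+$ is holomorphic in $\mathcal R_{t_3}$, while $\varphi_-$ is holomorphic outside $\overline{\mathcal R_{t_1}}$ and vanishes at infinity. The function $\varphi_+$ on $\overline{\mathcal R}$, and the function $\varphi_-$ outside $\mathcal R$, are bounded by $C\Lambda Pe^{-\ell^2/2}=o(1)$.

Define $\Psi_0=\Psi e^{-\varphi_+}$ in $\mathcal R$, and $\Psi_0=e^{\varphi_-}$ outside $\mathcal R$. The two definitions agree near $\partial\mathcal R$. So $\Psi_0$ is a real rational function of the stated form, and (4.9) bounds its residues.

On $\mathbb C_+\setminus\mathcal R$ we have $F\Psi_0\ne0$, by (4.7) and (4.10). On $\mathbb C_+\cap\mathcal R$,

$$
F\Psi_0=e^{-\varphi_+}\big(WF_*+(1-W)F\big).
$$

There $|WF_*|\ge\frac12e^{-L^{d+1}}$, by Lemma 4.4(c) and (4.10). On the other hand, $|(1-W)F|\le e^{CnT-P/2}$, which is smaller. $\square$

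### 4.5. A compensator of low order

We now synthesize $\Psi_0$ from the signal $v$. Define the row functions

$$
\Theta_i(s)=\frac{\xi_iM(s)Y(s)}{(\xi_ib)(s-s_i)} .
$$

Since $\xi_iM(s_i)=0$, they are holomorphic on $\mathcal U$. Since $Yv=M^{-1}b$, they satisfy

$$
\Theta_iv=\frac1{s-s_i},\qquad|\Theta_i(s)|\le\frac{e^{CT}}{1+|s|}.\tag{4.11}
$$

Let

$$
Q(s)=\chi\Big(\frac1\pi\log\frac{s+\Lambda}{2\Lambda}\Big).
$$

By (4.8), $|Q|\le e$ on $\mathcal U$. Moreover $|1-Q|\le e^{-P/2}$ for $|s|\le\Lambda$, and $|Q|\le e^{-P/2}$ for $|s|\ge e^{\ell^3}$.

Put $\eta=e^{-T\ell}$. The next lemma uses geometrically spaced poles, as in Newman [16].

**Lemma 4.7.** *There are strictly proper rational rows $\widehat\Theta_i$ such that*

$$
|\widehat\Theta_i-Q\Theta_i|\le\eta\qquad\text{for }\operatorname{Re}s\ge-\Lambda/4 .
$$

*All their entries have one common denominator. Its degree is at most $CT\ell^5$, and its roots are real and less than $-\Lambda/2$.*

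**Proof.** Let $\tau=1+4s/\Lambda$ and

$$
\mathcal B(s)=\prod_{j=1}^{\lceil2\ell^3\rceil}\Big(\frac{\tau-2^j}{\tau+2^j}\Big)^{\lceil T\ell^2\rceil}.
$$

Then $|\mathcal B|\le1$ for $\operatorname{Re}s\ge-\Lambda/4$.

On $\partial\mathcal U$ we have $|\tau|\ge1$ and $\operatorname{Re}\tau\le-|\tau|/2$. So each fraction has modulus at least $1$ there, and modulus at least $3/2$ when $2^{j-1}\le|\tau|\le2^j$. Hence $|\mathcal B|\ge1$ on $\partial\mathcal U$, and $|\mathcal B|\ge(3/2)^{T\ell^2}$ on the part of $\partial\mathcal U$ where $|s|\le e^{\ell^3}$.

Define

$$
\widehat\Theta_i(s)=\frac1{2\pi i}\int_{\partial\mathcal U}\Big(1-\frac{\mathcal B(s)}{\mathcal B(\sigma)}\Big)\frac{Q(\sigma)\Theta_i(\sigma)}{\sigma-s}\,d\sigma .
$$

As a function of $s$, the kernel is strictly proper and has the denominator of $\mathcal B$. So the same is true of $\widehat\Theta_i$.

For $\operatorname{Re}s\ge-\Lambda/4$ and $\sigma\in\partial\mathcal U$ we have $|\sigma-s|\ge c|\sigma|$. Cauchy's formula and (4.11) therefore give

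$$
|\widehat\Theta_i-Q\Theta_i|\le e^{CT}\big((2/3)^{T\ell^2}+e^{-P/2}\big)\le\eta .\qquad\square
$$

The error $\eta$ may be far larger than $|\Psi_0|$ in $\mathbb C_+$. The main step of the next proof is to adjust the coefficients so that the error becomes an exact multiple of $\Psi_0$.

**Proposition 4.8.** *There are $m\le Cn\ell^7$ and real matrices $A_c\in\mathbb R^{m\times m}$, $B_c\in\mathbb R^{m\times p}$, $C_c\in\mathbb R^{n\times m}$ such that*

$$
\det\mathcal D(s)\,\det\big(s-A_c-B_cG(s)C_c\big)\tag{4.12}
$$

*extends holomorphically to $\mathbb C_+$ and has no zero there.*

**Proof.** *Step 1: cancellation of the error.* For a complex vector $c=(c_i)$, put

$$
e_c=\sum_ic_i(\widehat\Theta_i-\Theta_i)\,v .
$$

We have $|\widehat\Theta_i-\Theta_i|\le2\eta$ for $|s|\le\Lambda/4$. By (4.9), the values of $e_c$ on $\mathcal A$, and its residues at the $s_i$, are bounded by $\eta e^{CT}|c|$. Define

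$$
\varphi_c(s)=\frac1{2\pi i}\int_{\partial\mathcal R_{t_3}}\frac{e_c(\sigma)}{\Psi_0(\sigma)}\,\frac{d\sigma}{\sigma-s}.
$$

Then $|\varphi_c|\le\eta e^{CT}|c|$ on $\overline{\mathcal R}$.

The function $e_c/\Psi_0-\varphi_c$ extends holomorphically to the exterior of $\mathcal R$ and vanishes at infinity. The same is therefore true of $e_c-\Psi_0\varphi_c$. Inside $\mathcal R$, this last function has only simple poles, at the $s_i$. Thus

$$
e_c=\Psi_0\varphi_c+\sum_i\frac{(\mathsf Tc)_i}{s-s_i},\qquad(\mathsf Tc)_i=\operatorname{res}_{s_i}e_c-c_i^0\varphi_c(s_i).
$$

The map $\mathsf T$ is linear, and $\|\mathsf T\|\le\eta e^{CT}=o(1)$.

Choose $c=(I+\mathsf T)^{-1}c^0$ and put $\Theta=\sum_i c_i\widehat\Theta_i$. Then $|c|\le e^{CT}$ and $|c-c^0|\le\eta e^{CT}$. By (4.11),

$$
1+\Theta v=1+\sum_i\frac{c_i+(\mathsf Tc)_i}{s-s_i}+\Psi_0\varphi_c=\Psi_0\,(1+\varphi_c)\qquad\text{in }\overline{\mathcal R}.
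$$

On $\mathbb C_+\setminus\mathcal R$ we have $|v|\le P$ and $|s-s_i|\ge1/(5P)$. Lemmas 4.6 and 4.7 give there

$$
1+\Theta v=1+Q\,(\Psi_0-1)+O(\eta e^{CT})=1+o(1).
$$

Consequently, away from the $s_i$,

$$
|1+\Theta v-\Psi_0|\le\tfrac12|\Psi_0|\qquad\text{on }\mathbb C_+.\tag{4.13}
$$

Since $v$ and $\Psi_0$ are real, (4.13) remains true when $\Theta(s)$ is replaced by $\frac12\big(\Theta(s)+\overline{\Theta(\bar s)}\big)$. So we may assume that $\Theta$ is real.

Let $\widetilde X=X+b\Theta$. Then

$$
\det(\widetilde XV)=F\,(1+\Theta v).
$$

By (4.13), Lemma 4.6 and continuity at the $s_i$, this function has no zero in $\mathbb C_+$.

*Step 2: a state-space form.* The matrix $\widetilde X$ is real, proper and stable. The term $\theta\,\Xi'$ has a realization with $n$ states. The row $\Theta$ has one with at most $CT\ell^5=Cn\ell^7$ states, because its entries share a denominator.

Write $\widetilde X=[\widetilde X_1,\widetilde X_2]$. The matrix $\widetilde X_1(\infty)$ is close to $I$, so we can define

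$$
[I-S_1,\,-S_2]=\widetilde X_1(\infty)^{-1}[\widetilde X_1,\ \mu\widetilde X_2].
$$

Then $S_1$ is strictly proper. The function $\det\big((I-S_1)\mathcal D-S_2\mathcal N\big)$ has no zero in $\mathbb C_+$, and it tends to $1$ at infinity.

By (4.2), $\mathcal N\to0$ at infinity in $\mathbb C_+$. Hence these two properties persist when $S_2$ is replaced by $S_2/(1+\epsilon s)$ with $\epsilon>0$ small. This costs $n$ more states and makes $S_2$ strictly proper.

We can now write $[S_1,S_2]=C_c(s-A_0)^{-1}[B_0,B_c]$, where $A_0$ is a real Hurwitz matrix of size $m\le Cn\ell^7$. Put $A_c=A_0+B_0C_c$. Then (4.12) equals

$$
\det(s-A_0)\,\det\big((I-S_1)\mathcal D-S_2\mathcal N\big),
$$

which has no zero in $\mathbb C_+$. $\square$

### 4.6. Realization by thermostats

The model (1.1)–(1.2) has no place for a separate compensator. However, in dimension $d\ge2$ a small thermostat can act as one compensator state. Suitably normalized, it reads its own signal while hardly disturbing the process.

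**Proof of Theorem 3.1.** Choose a set $Z''\subset\omega$ of $m$ further points, and put a thermostat at each point of $Z\cup Z'\cup Z''$. For large $L$, by (F1),

$$
J=n+p+m\le CL^{d-1}\ell^{13d-6}\le N^{1-1/d}(\log N)^{13d}.
$$

From now on $L$ is fixed and $r\to0$. Put

$$
\delta_j^r=g_j\Big/\!\int_\Omega g_j\,dx,\qquad\gamma_j=\big(\delta_j^r,(2-A)^{-1}\delta_j^r\big).
$$

Since $d\ge2$, a Dirac mass does not belong to $H^1(\Omega)^*$. Therefore $\gamma_j\to\infty$.

Let $B_r$ and $B_r'$ be the maps into $L^2(\Omega)$ whose columns are the $\delta_j^r$ with $x_j\in Z$ and with $x_j\in Z'$, respectively. Let $E_r$ have the columns $\gamma_j^{-1/2}\delta_j^r$ with $x_j\in Z''$. Set

$$
\mathsf S=B_rC_c+E_r,\qquad\mathsf O=(I+\beta A_c)E_r^*+\beta B_c(B_r')^*,\qquad\mathsf K=\mathsf S\mathsf O .
$$

The operator $\mathsf K$ has the form $\sum_{j,k} a_{jk}(g_k,\cdot)\,g_j$ with real $a_{jk}$. We take $\alpha_{jk}=a_{jk}/w'(0)$.

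We claim that

$$
\mathsf O(s-A)^{-1}\mathsf S\ \longrightarrow\ I+\beta A_c+\beta B_cG(s)C_c\tag{4.14}
$$

locally uniformly off the spectrum of $A$. We also claim that the left-hand side is bounded on $\mathbb C_+\cap\{|s|\ge3\}$, uniformly for small $r$.

Consider first two different devices. Then $(\delta_j^r,(s-A)^{-1}\delta_k^r)$ converges to the value of the resolvent kernel at $(x_j,x_k)$. It is bounded on $\mathbb C_+\cap\{|s|\ge3\}$ by the argument that gave (4.2). Such a term tends to $0$ whenever it carries a factor $\gamma_j^{-1/2}$ or $\gamma_k^{-1/2}$.

The only other terms are the diagonal entries of $E_r^*(s-A)^{-1}E_r$. They equal

$$
\sum_i\varpi_i\,\frac{2-\lambda_i}{s-\lambda_i},\qquad\varpi_i=\frac{|(\delta_j^r,\psi_i)|^2}{\gamma_j\,(2-\lambda_i)} .
$$

The numbers $\varpi_i$ are nonnegative and sum to $1$, and each of them tends to $0$ as $r\to0$. So these entries tend to $1$, and they are bounded on $\mathbb C_+\cap\{|s|\ge3\}$. This proves both claims.

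Let $A^\flat$ be obtained from $A$ by replacing each eigenvalue $\lambda_i\ge-\Lambda$ with $-4\Lambda-\lambda_i$. Define

$$
\mathcal F_r(s)=\det\Big[\Big(s-A-\frac{\mathsf K}{1+\beta s}\Big)(s-A^\flat)^{-1}\Big]
=\det\mathcal D(s)\,\det\Big(I-\frac{\mathsf O(s-A)^{-1}\mathsf S}{1+\beta s}\Big).
$$

The first expression is the determinant of the identity plus an operator of finite rank. It is holomorphic near $\mathbb C_+$, and it vanishes wherever the operator in Lemma 2.2 fails to be injective.

By the uniform bound, $\mathcal F_r$ has no zeros in $\mathbb C_+$ outside a disc that does not depend on $r$. By (4.14), and by the maximum principle near the eigenvalues of $A$,

$$
\mathcal F_r(s)\ \longrightarrow\ \Big(\frac{\beta}{1+\beta s}\Big)^m\det\mathcal D(s)\,\det\big(s-A_c-B_cG(s)C_c\big)
$$

uniformly on compact subsets of $\mathbb C_+$. By Proposition 4.8, the limit has no zero there. Hence $\mathcal F_r$ has no zero in $\mathbb C_+$ for all small $r$. By Lemma 2.2, the control is stabilizing. $\square$

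## 5. Concluding remarks

For a constant unstable state, the number of thermostats required depends on how they are wired. Independent or symmetrically coupled devices need at least one thermostat per unstable mode. General constant weights need only $N^{1-1/d+o(1)}$. Proposition 4.8 says the same in the usual language of compensator design: the numbers of point sensors, point actuators and controller states can all be of this order at once.

Only the number of devices has been optimized. The radius must be small, the weights are very large, and we give no lower bound on the basin of attraction. Large transient growth is a known cost of localized control [8]. The threshold $N_0$ is also far beyond the range of the simulations in [6].

Three questions remain open. Theorem 3.2(b) proves that the exponent is optimal on the hemisphere, but a particular Euclidean domain might need still fewer devices. Dimension one and nonconstant reference states are not covered by our proof. Finally, we do not know whether $o(N)$ thermostats can make the equilibrium *globally* attracting for the bistable nonlinearity $f(y)=y-y^3$.
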